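# Mutual Calibration and Correlated Equilibria in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $d$-dimensional structured game, each player may have infinitely many actions, but payoffs are bilinear in $d$-dimensional embeddings of these actions. Fishelson, Kleinberg, Okoroafor, Paes Leme, Schneider and Teng used swap regret minimization to compute an $\epsilon$-correlated equilibrium of such a game in time $(1/\epsilon)^{O(d)}$. We show that the exponent can be taken to zero. For every fixed $d$, a deterministic algorithm with best-response oracles finds an $\epsilon$-correlated equilibrium in time $(1/\epsilon)^{o(1)}$. The same holds for any fixed number of players. Nash equilibrium requires $(1/\epsilon)^{\Omega(d)}$ oracle calls in the same model.

The algorithm solves a problem we call *mutual calibration*. As long as the queried actions support no approximate equilibrium, some convex-concave function violates the minimax theorem on them. We eliminate all such functions by an induction on both dimension and scale. Its main component is a fixed point search on $2d+1$ grids of very different meshes.

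## 1 Introduction

One of the standard arguments for correlated equilibrium is computational. In a normal-form game it is the solution of a linear program, while Nash equilibrium is PPAD-complete. This argument depends on being able to list the actions, because the linear program has constraints for every one of them.

For games with very many actions, the advantage has recently come into doubt. Anagnostides et al. (2026a,b) show that when the players choose points of a high-dimensional cube, computing a correlated equilibrium of polynomially bounded support is as hard as computing a Nash equilibrium. In low dimension the known algorithms show no advantage either. They rely on a net of the strategy space, whose size is $(1/\epsilon)^{\Theta(d)}$. That much time also suffices to approximate Nash equilibria of low-rank games (Kannan and Theobald, 2010; Alon et al., 2013).

This paper shows that in low dimension the advantage is real and large. A correlated equilibrium can be found with far fewer queries than there are points in a net of even a single line segment.

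### 1.1 Correlated equilibria of low-dimensional games

We work with the structured games of Fishelson et al. (2025). When the players choose actions $a$ and $b$, their payoffs are $\langle v_a,w_b\rangle$ and $\langle v'_a,w'_b\rangle$, where all four vectors lie in $\mathbb R^d$. For example, the actions may be paths, matchings or policies that affect payoffs through $d$ aggregate features. The algorithm sees the game only through best-response oracles.

Corollary 2 of Fishelson et al. reaches an $\epsilon$-correlated equilibrium after $\tilde O(\epsilon^{-(d+3)/2})$ rounds of learning. To our knowledge, no algorithm with an exponent independent of $d$ was known. Throughout the paper we write
$$c_D=\frac1{(D+3)!}.$$

**Theorem 1.** *Fix $d$. There is a deterministic algorithm that, given best-response oracles for a two-player $d$-dimensional structured game, computes an $\epsilon$-correlated equilibrium in time*
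$$\exp\Big(O_d\big(\log^{1-c_{2d}}(1/\epsilon)\big)\Big)=(1/\epsilon)^{o(1)}.$$
*The same bound holds for the number of oracle calls and for the support of the equilibrium.*

In particular, the problem is fixed-parameter tractable in the dimension: for every $\gamma>0$ it can be solved in time $f(d,\gamma)\,\epsilon^{-\gamma}$. No worst-case regret bound can give such a result, since even external regret with two actions needs $\Omega(\epsilon^{-2})$ rounds.

**Theorem 2.** *The bound of Theorem 1 also holds for $d$-dimensional multilinear games with any fixed number $m$ of players, with the implied constant depending on $d$ and $m$.*

The classical lower bound for Brouwer fixed points rules out anything similar for Nash equilibrium.

**Proposition 3.** *For fixed $d\ge4$, every deterministic algorithm that finds an $\epsilon$-Nash equilibrium of a two-player $d$-dimensional structured game needs $\Omega_d(\epsilon^{-(d-3)/2})$ best-response calls.*

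### 1.2 Mutual calibration

We derive Theorems 1 and 2 from a statement about two arbitrary maps $F:[-1,1]^p\to[-1,1]^q$ and $G:[-1,1]^q\to[-1,1]^p$. Think of $x$ as the second player's forecast of the first player's embedding, and of $F(x)$ as the embedding of the resulting best response. The forecast $y$ and the response $G(y)$ play the opposite roles.

Suppose we have evaluated $F$ at points $x_k$ and $G$ at points $y_l$. The *mutual calibration error* of a distribution $\pi$ on pairs $(k,l)$ is
$$\mathsf{Cal}(\pi)=\sum_k\Big\|\sum_l\pi_{kl}\big(G(y_l)-x_k\big)\Big\|_\infty+\sum_l\Big\|\sum_k\pi_{kl}\big(F(x_k)-y_l\big)\Big\|_\infty .$$
It is small when each forecast is close to the conditional mean of the other side's response.

**Theorem 4.** *Fix $p,q\ge 1$ and let $D=p+q$. For any $F$ and $G$, one can find $\pi$ with $\mathsf{Cal}(\pi)\le\epsilon$ using $\exp(O_D(\log^{1-c_D}(1/\epsilon)))$ evaluations and time. No continuity is assumed, and the evaluations may be answered by an adaptive adversary.*

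**Algorithmic techniques.** If no good $\pi$ exists yet, duality gives a convex-concave function $h$ that is positive at every $(x_k,F(x_k))$ and negative at every $(G(y_l),y_l)$. The goal is to rule out every such $h$.

Querying $F$ and $G$ at a point $(x,y)$ produces a direction of small improvement for all surviving $h$. We would like an improvement large enough to remain valid on a whole cell around $(x,y)$, and we call the operation that produces it a *probe*. To implement a probe, it suffices to eliminate those $h$ for which $(x,y)$ is already an approximate saddle point. This is a smaller instance of the same problem, so fine cells are cheaper to probe than coarse ones.

Probing every cell of one grid would save nothing. Our first ingredient is to use $D+1$ grids at once. We reach a contradiction with a single probe on the coarsest grid. On each later grid, the number of probes depends only on the *coarser* grids. Making each grid much finer than the previous one then makes the total cost negligible.

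This argument needs the approximate saddle points to fill a region of known shape, whereas they may lie along a thin valley in an unknown direction. Our second ingredient is a rounding step that either finds such a valley or cuts the domain. The choice between these two outcomes is again the same problem, in one dimension fewer.

We do not obtain a polylogarithmic bound, and our constants are far from practical.

**Question 1.** For fixed $d$, can an $\epsilon$-correlated equilibrium be computed in time $\mathrm{polylog}(1/\epsilon)$?

### 1.3 Related work

**Swap regret and calibration.** Foster and Vohra (1997) showed that best responses to calibrated forecasts yield correlated equilibria. Our deduction of Theorem 1 from Theorem 4 is an offline form of their argument. Fishelson et al. (2025) run the algorithm of Blum and Mansour (2007) on a polytope approximation of the action set. Dagan et al. (2024) and Peng and Rubinstein (2024) depend more mildly on the dimension, but need a number of rounds exponential in $1/\epsilon$.

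**Equilibrium computation.** Searching for an equilibrium by refuting dual certificates goes back to Hart and Schmeidler (1989) and Papadimitriou and Roughgarden (2008). In convex games this method gives time $\mathrm{poly}(d,\log(1/\epsilon))$ against linear deviations (Daskalakis et al., 2025), and it extends to other finite-dimensional classes of deviations (Zhang et al., 2025). Here deviations are arbitrary, so the certificates form an infinite-dimensional set. Stein, Parrilo and Ozdaglar (2011) use adaptive discretization for correlated equilibria of polynomial games. The hardness results of Anagnostides et al. (2026a,b) use a growing dimension and are consistent with ours.

**Geometry.** Lemma 8 is a relative of the colorful KKM and Sperner theorems of Gale (1984) and Bapat (1989). Its shifted grids are a standard device in dimension theory. Rounding a body by replacing vertices of an inscribed simplex is due to Lenstra (1983). Separation by saddle functions is close in spirit to the bi-convexity theory of Aumann and Hart (1986).

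## 2 Preliminaries

Norms and Lipschitz constants refer to $\ell_\infty$ unless stated otherwise. Implied constants depend only on the dimensions and the number of players.

### 2.1 Structured Games

A two-player $d$-dimensional structured game has payoffs $u_1(a,b)=\langle v_a,w_b\rangle$ and $u_2(a,b)=\langle v'_a,w'_b\rangle$, with all embeddings in the Euclidean unit ball. Given $y\in\mathbb R^d$, the first player's *best-response oracle* returns an action $a$ maximizing $\langle v_a,y\rangle$, together with its embeddings. Given $x$, the second player's oracle does the same for $\langle x,w'_b\rangle$.

In an $m$-player *multilinear* game, each action $a$ has one embedding $v_a$ in the unit ball. Each payoff is a given multilinear form in the $m$ embeddings, with coefficients in $[-1,1]$. The oracles again maximize linear functions of the embedding.

A distribution over action profiles is an *$\epsilon$-correlated equilibrium* if no player gains more than $\epsilon$ in expectation by applying an arbitrary function to their recommended action.

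### 2.2 Saddle Functions

Let $\mathcal H$ be the set of functions $h:\mathbb R^p\times\mathbb R^q\to\mathbb R$ that are convex in $x$, concave in $y$, and 1-Lipschitz in each argument. This is a convex set.

**Lemma 5 (Interpolation).** *Take finite nonempty lists of triples $(\bar x_l,B_l,s_l)$ and $(\bar y_k,A_k,t_k)$, where $B_l$ and $A_k$ are polytopes or single points. The following are equivalent.*

1. *Some $h\in\mathcal H$ has $h(\bar x_l,\cdot)\le s_l$ on $B_l$ and $h(\cdot,\bar y_k)\ge t_k$ on $A_k$ for all $k,l$.*
2. *There are 1-Lipschitz affine functions $\alpha_l,\beta_k$ with $\alpha_l\le s_l$ on $B_l$, $\beta_k\ge t_k$ on $A_k$, and $\beta_k(\bar x_l)\le\alpha_l(\bar y_k)$ for all $k,l$.*

*Proof.* Given $h$, take a maximizer of $h(\bar x_l,\cdot)$ over $B_l$ and a supergradient there that certifies optimality. Let $\alpha_l$ be the corresponding affine majorant, and define minorants $\beta_k$ symmetrically. Then $\beta_k(\bar x_l)\le h(\bar x_l,\bar y_k)\le\alpha_l(\bar y_k)$.

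Conversely, with $\theta$ ranging over probability vectors, put
$$h(x,y)=\min_\theta\Big\{\sum_l\theta_l\alpha_l(y)+\Big\|x-\sum_l\theta_l\bar x_l\Big\|\Big\}.$$
This is convex in $x$ as a partial minimum of a jointly convex function, and concave in $y$ as a minimum of affine functions. It is 1-Lipschitz in each argument. We have $h(\bar x_l,\cdot)\le\alpha_l$. Since $\alpha_l(\bar y_k)\ge\beta_k(\bar x_l)$ and $\beta_k$ is affine and 1-Lipschitz, we also have $h(\cdot,\bar y_k)\ge\beta_k$. ∎

**Lemma 6 (Common witness).** *Let $V\subseteq\mathcal H$ be convex and let $W$ be a polytope. Let $g_h(w)$ be affine in $h$, and concave and continuous in $w$. If $\max_W g_h\ge\theta$ for every $h\in V$, then a single $w\in W$ has $g_h(w)\ge\theta$ for every $h\in V$.*

*Proof.* For finitely many $h$, apply the minimax theorem to their convex hull. The closed sets $\{w\in W:g_h(w)\ge\theta\}$ therefore have the finite intersection property, and $W$ is compact. ∎

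### 2.3 The Refutation Game

The *refutation game* is specified by full-dimensional polytopes $X\subseteq[-1,1]^p$ and $Y\subseteq[-1,1]^q$ and a *margin* $\epsilon\in(0,1/2]$. The algorithm makes queries of two types, which an adversary answers.

- An $F$-query at $x\in X$ returns $F(x)\in Y$. This answer *asserts* that $h(x,F(x))\ge\epsilon$.
- A $G$-query at $y\in Y$ returns $G(y)\in X$. This answer *asserts* that $h(G(y),y)\le-\epsilon$.

Repeated queries may receive different answers. The algorithm wins when no $h\in\mathcal H$ satisfies all the assertions. Let $N_D(\epsilon)$ be the number of queries needed to win, in the worst case over all $X,Y$ with $p+q=D$.

**Theorem 7.** $\log N_D(\epsilon)=O_D\big(\log^{1-c_D}(1/\epsilon)\big)$. *When $X$ and $Y$ are the full cubes and the answers have $O(\log(1/\epsilon))$ bits, the same bound holds for the logarithm of the running time.*

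Sections 4 and 5 prove the query bound. Appendix A bounds the running time.

## 3 From Structured Games to Refutation

*Proof of Theorem 4.* Play the refutation game on the cubes with margin $\delta$, a power of two in $(\epsilon/8,\epsilon/4]$. Round the answers to multiples of $\delta$, which changes $\mathsf{Cal}$ by at most $2\delta$. Write $F_k$ and $G_l$ for the rounded answers. A winning transcript has queries of both types, since otherwise a constant function survives.

Suppose that every $\pi$ has error greater than $2\delta$ with respect to the rounded answers. By the minimax theorem, there are vectors $\xi_k,\zeta_l$ of $\ell_1$-norm at most one such that
$$\langle\xi_k,G_l-x_k\rangle+\langle\zeta_l,F_k-y_l\rangle\ge2\delta\qquad\text{for all }k,l.$$
Put $\alpha_l(y)=-\delta+\langle\zeta_l,y-y_l\rangle$ and $\beta_k(x)=\delta-\langle\xi_k,x-x_k\rangle$. The inequality above says that $\beta_k(G_l)\le\alpha_l(F_k)$. Lemma 5 then gives $h\in\mathcal H$ with $h(G_l,y_l)\le-\delta$ and $h(x_k,F_k)\ge\delta$, contradicting the win.

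Hence some $\pi$ has error at most $2\delta$, and linear programming finds it. ∎

*Proof of Theorem 1.* Let $a(y)$ and $b(x)$ be the oracles' answers, and set $G(y)=v'_{a(y)}$ and $F(x)=w_{b(x)}$. Use Theorem 4 to find $\pi$ with $\mathsf{Cal}(\pi)\le\epsilon/(2\sqrt d)$. Draw $(k,l)\sim\pi$ and recommend $(a(y_l),b(x_k))$.

Fix a swap function $\phi$ for the first player and let $\Delta_l=v_{\phi(a(y_l))}-v_{a(y_l)}$. Then $\langle\Delta_l,y_l\rangle\le0$ and $\|\Delta_l\|_1\le2\sqrt d$. The gain from $\phi$ is
$$\sum_{k,l}\pi_{kl}\langle\Delta_l,F(x_k)\rangle\le\sum_l\Big\langle\Delta_l,\sum_k\pi_{kl}\big(F(x_k)-y_l\big)\Big\rangle\le2\sqrt d\,\mathsf{Cal}(\pi)\le\epsilon .$$
The argument for the second player is symmetric. ∎

Theorem 2 and Proposition 3 are proved in Appendix B.

## 4 Algorithmic Template: Fixed Points from Grids of Many Scales

This section does not involve saddle functions. Let $Z\subset\mathbb R^D$ be a polytope, let $0<a_0<\dots<a_D$ be integers, and put $\eta_j=2^{-a_j}$.

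The *cells of level $j$* are the closed cubes of side $\eta_j$, centered at points of $\eta_j\mathbb Z^D$, that meet $Z$. Denote this set by $\mathcal Q_j$. The walls of these cells lie at odd multiples of $\eta_j/2$, so no two levels share a wall. Each level also has a finite nonempty set of *labels* $\Lambda_j\subset Z$.

A *rainbow* is a sequence of pairs $(Q_j,w_j)\in\mathcal Q_j\times\Lambda_j$, for $j=0,\dots,D$, such that
$$Q_0\cap\dots\cap Q_D\cap\mathrm{conv}\{w_0,\dots,w_D\}\neq\emptyset .$$

**Lemma 8.** *For any labelings $g_j:\mathcal Q_j\to\Lambda_j$, there is a rainbow with $w_j=g_j(Q_j)$ for all $j$.*

*Proof.* Suppose not. For a tuple $\tau=(Q_0,\dots,Q_D)$, let $C_\tau=Z\cap Q_0\cap\dots\cap Q_D$. Whenever $C_\tau$ is nonempty, strict separation gives a vector $u_\tau$ with
$$\langle u_\tau,g_j(Q_j)-z\rangle>0\qquad\text{for all }z\in C_\tau\text{ and all }j.$$

Let $U(z)=\mathrm{conv}\{u_\tau:z\in C_\tau\}$. This correspondence has nonempty convex values. Its graph is closed because the finitely many $C_\tau$ are closed. Apply Kakutani's theorem on $Z\times\mathrm{conv}\{u_\tau\}$ to the map
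$$(z,u)\mapsto\operatorname*{argmax}_{w\in Z}\langle u,w\rangle\times U(z).$$
We obtain $z\in Z$ and $u\in U(z)$ with $\langle u,w-z\rangle\le0$ for all $w\in Z$.

Each of the $D$ coordinates of $z$ lies on a wall of at most one level, and there are $D+1$ levels. So at some level $j$, the point $z$ lies in exactly one cell $Q$. Every $\tau$ with $z\in C_\tau$ uses this cell. Therefore $\langle u,g_j(Q)-z\rangle>0$, a contradiction. ∎

Now suppose the labels are unknown. A *probe* of a cell $Q\in\mathcal Q_j$ returns a label in $\Lambda_j$, chosen by an adversary.

**Theorem 9.** *A rainbow made of probed cells and their answers can be found using at most*
$$M_j=\prod_{i<j}|\mathcal Q_i|\,|\Lambda_i|$$
*probes at level $j$, for each $j$. In particular $M_0=1$, and $M_j$ does not depend on the mesh of level $j$.*

The algorithm guesses labels, and it probes a cell only after it has prepared a rainbow for every possible answer.

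> **Algorithm 1: $\mathrm{Search}(j;g_0,\dots,g_{j-1})$**
>
> 1. If $j=D+1$, find the rainbow of Lemma 8 by enumeration and return it.
> 2. Mark every pair in $\mathcal Q_j\times\Lambda_j$ as *open*.
> 3. While every cell of $\mathcal Q_j$ belongs to an open pair:
>    - Choose $g_j$ so that every pair $(Q,g_j(Q))$ is open.
>    - Let $R=\mathrm{Search}(j+1;g_0,\dots,g_j)$.
>    - Close the level-$j$ pair of $R$, and store $R$ with it.
> 4. Probe a cell $Q$ that belongs to no open pair. If the answer is $w$, return the rainbow stored with $(Q,w)$.

*Proof of Theorem 9.* By downward induction on $j$, a call at level $j$ returns a rainbow whose pairs below level $j$ follow $g_0,\dots,g_{j-1}$ and whose other pairs come from probes.

Each pass through the loop closes an open pair. So a call at level $j\le D$ makes one probe at level $j$ and at most $|\mathcal Q_j||\Lambda_j|$ calls at level $j+1$. Running $\mathrm{Search}(0)$ proves the theorem. ∎

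## 5 Refutation with Subpolynomially Many Queries

We prove Theorem 7 by induction on $D$. If $p=0$, then $X$ is a single point $x$, and we win by querying $F(x)$ and then $G(F(x))$. The case $q=0$ is symmetric. From now on assume that $p,q\ge1$ and that the theorem holds for $D-1$.

Let $\epsilon_0$ be the initial margin and put $n=\lceil\log_2(4/\epsilon_0)\rceil$. Decreasing the margin only weakens the assertions, so we may assume that $n$ is large in terms of $D$.

### 5.1 Anchored Instances

An *anchored instance* $(X,Y,A,B,\lambda,\epsilon)$ is a refutation game together with full-dimensional simplices $A\subseteq X$ and $B\subseteq Y$ and a number $\lambda\ge\epsilon$. A function $h\in\mathcal H$ is *live* if it satisfies the assertions made so far and
$$h\le\lambda\ \text{ on }A\times Y,\qquad h\ge-\lambda\ \text{ on }X\times B.\tag{1}$$
The live functions form a convex set that shrinks over time. We *refute* the instance by making this set empty. The *cost* is the number of queries used, counted as at least one.

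We measure an instance by its *height* and its *spread*:
$$t=\log_2\frac\lambda\epsilon\ge0,\qquad\rho=\frac{\mathrm{vol}(X)\,\mathrm{vol}(Y)}{\mathrm{vol}(A)\,\mathrm{vol}(B)} .$$
All definitions are symmetric under exchanging $x$ with $y$ and $h$ with $-h$.

### 5.2 Rounding

The next lemma is the only place where the induction on dimension is used.

**Lemma 10 (Splitting).** *Let $S$ be a closed halfspace with boundary $H$, such that $A$ lies in the interior of $S$ and $X\not\subseteq S$. Suppose that both of the following can be refuted at cost $C$:*

- *(growth) for each $x\in X\cap H$, the instance $(X,Y,A_x,B,6\lambda,\epsilon)$, where $A_x$ is some simplex contained in $\mathrm{conv}(A\cup\{x\})$;*
- *(cut) the instance $(X\cap S,Y,A,B,\lambda,\epsilon/2)$.*

*Then $(X,Y,A,B,\lambda,\epsilon)$ can be refuted at cost $O(\log(1/\epsilon))\,N_{D-1}(\epsilon/D)\,C$.*

*Proof.* We simulate a refutation game on $(X\cap H,Y)$. In both steps below we ask for slightly less than Lemma 6 provides, which leaves room for numerical rounding.

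*Step 1. Given $x\in X\cap H$, we find $y\in Y$ with $h(x,y)\ge5\lambda$ for all live $h$.*

Refute the growth instance for $x$, passing its queries to the adversary. A live $h$ with $h(x,\cdot)\le6\lambda$ on $Y$ would satisfy (1) for that instance, by convexity. So afterwards every live $h$ has $\max_Yh(x,\cdot)>6\lambda$, and Lemma 6 gives $y$.

*Step 2. Given $y^*\in Y$, we find $x\in X\cap H$ with $h(x,y^*)\le3\lambda$ for all live $h$.*

Call a live $h$ *blocked* if $h(\cdot,y^*)\ge2\lambda$ on $X\cap H$. By Lemma 6 applied to $-h(\cdot,y^*)$, it suffices to eliminate the blocked functions.

A blocked $h$ has $h(\cdot,y^*)\le\lambda$ on $A$. By convexity it therefore has $h(\cdot,y^*)\ge2\lambda$ on all of $X\setminus S$. Query $G(y^*)$. If the answer lies outside $S$, no blocked function survives and we are done.

Otherwise, run the strategy for the cut instance. Pass its $F$-queries to the adversary. When it makes a $G$-query at $y$, query $G(y)$ and return the answer if it lies in $S$.

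If that answer lies outside $S$, put $y_s=(1-s)y+sy^*$. The answer at $s=0$ is outside $S$ and the answer at $s=1$ is inside. With $O(\log(1/\epsilon))$ steps of bisection, we find $s<s'\le s+\epsilon/4$ whose answers are $x\notin S$ and $x'\in S$. Return the point $\bar x$ at which the segment $[x,x']$ meets $H$.

Since $\|y_s-y_{s'}\|\le\epsilon/2$, every live $h$ has $h(x,y_s)\le-\epsilon/2$ and $h(x',y_s)\le-\epsilon/2$. By convexity, $h(\bar x,y_s)\le-\epsilon/2$. If $h$ is blocked, concavity then gives
$$(1-s)\,h(\bar x,y)\le h(\bar x,y_s)-s\,h(\bar x,y^*)\le-\epsilon/2 .$$
Hence $h(\bar x,y)\le-\epsilon/2$. A blocked function that survived would thus be live in the cut instance. Refuting that instance eliminates all blocked functions.

*Step 3. The game on $H$.*

Parametrize $H$ by dropping a coordinate in which its normal has the largest absolute value. The inverse map $\iota:\mathbb R^{p-1}\to H$ is $D$-Lipschitz. Play the refutation game on $(\iota^{-1}(X\cap H),Y)$ with margin $\epsilon/D$, answering its queries by Steps 1 and 2.

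Suppose some $h$ is live at the end. Then $(h(\iota(\cdot),\cdot)-4\lambda)/D$ is a 1-Lipschitz saddle function, and it satisfies every assertion of the simulated game because $\lambda\ge\epsilon$. This is impossible once that game is won, which takes at most $N_{D-1}(\epsilon/D)$ simulated queries. ∎

Let $W$ be the largest absolute value of a barycentric coordinate of a point of $X$ with respect to $A$, or of a point of $Y$ with respect to $B$. Replacing a vertex of a simplex by a point multiplies its volume by the absolute value of the corresponding coordinate. This gives the first of the inequalities
$$W\le\rho\le D!\,(2W)^D .\tag{2}$$
The second follows by enclosing $X$ and $Y$ in coordinate boxes. Call the instance *round* if $W\le K$, where $K=K(D)$ is a sufficiently large constant.

**Lemma 11 (Rounding).** *There are $\ell=O(\log n)$ and $L=O(n^{1-c_{D-1}}\log n)$ with the following property. An instance of height $t$, spread at most $2^n$ and margin $\epsilon\ge2^{-2n}$ reduces to round instances of height at most $t+\ell$ and margin at least $2^{-\ell}\epsilon$. Its cost is at most $2^L$ times the largest of their costs.*

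*Proof.* Suppose $W>K$. By symmetry, assume that $W$ is attained on $X$, by the barycentric coordinate $b$ of $A$. Let $\kappa=\lfloor\sqrt W\rfloor$.

Apply Lemma 10 with $S=\{b\le\kappa\}$. To its cut instance, apply it again with $S=\{b\ge-\kappa\}$. Skip an application if the domain already lies in $S$. In a growth instance, form $A_x$ by replacing the vertex that corresponds to $b$ with $x$. This divides the spread by $\kappa$.

The only other resulting instance has domain $X'=X\cap\{|b|\le\kappa\}$. Measure volume in affine coordinates of which $b$ is one, and let $\omega$ be the largest volume of a section of $X'$ on which $b$ is constant. Then $\mathrm{vol}(X')\le2\kappa\omega$. On the other hand, $X$ contains a cone over that section with height at least $W-\kappa$. So $\mathrm{vol}(X)\ge\kappa(\kappa-1)\omega/p$, and the spread is divided by at least $(\kappa-1)/(2p)$.

For large $K$, both factors are at least $W^{1/3}$, and (2) gives $\rho\le W^{2D}$. One phase therefore replaces $\rho$ by at most $\rho^{1-1/(6D)}$. Since $W\le\rho$, every instance is round after $O(\log n)$ phases.

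Each phase multiplies $\lambda$ by at most 6 and divides $\epsilon$ by at most 4. By the induction hypothesis, it multiplies the cost by at most $2^{O(n^{1-c_{D-1}})}$. ∎

### 5.3 Probes

Consider a round instance and let $Z=X\times Y$. For $z=(x,y)$ and $w=(x',y')$, define
$$\Psi_h(z,w)=h(x,y')-h(x',y).$$
This function is convex in $z$ and concave in $w$, and it satisfies $\Psi_h(z,w)=-\Psi_h(w,z)$. The quantity $\max_{w\in Z}\Psi_h(z,w)$ is the duality gap of $h$ at $z$. By (1), every live $h$ satisfies
$$\Psi_h(e,w)\le2\lambda\qquad\text{for all }e\in A\times B,\ w\in Z.\tag{3}$$

Center and rescale the barycentric coordinates to obtain affine coordinates in which
$$[-1,1]^D\subseteq A\times B\subseteq Z\subseteq[-O(1),O(1)]^D .$$
The last inclusion uses roundness. We draw the grids of Section 4 in these coordinates.

For each $Q\in\mathcal Q_j$, fix a point $z_Q\in Q\cap Z$ and put $r_Q=(1-\eta_j)z_Q\in Z$. The labels are $\Lambda_j=\{r_Q:Q\in\mathcal Q_j\}$. When $a_j$ is large, $|\Lambda_j|\le|\mathcal Q_j|\le2^{2Da_j}$. Since $Q$ has side $\eta_j$, every $z\in Q\cap Z$ satisfies
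$$r_Q=(1-\eta_j)z+\eta_je\quad\text{for some }e\in A\times B.\tag{4}$$

**Lemma 12 (Probing).** *Consider a round instance of height $t$, and suppose $a_j\le n/(2D)$. For any $Q\in\mathcal Q_j$, we can find a label $w\in\Lambda_j$ such that*
$$\Psi_h(z,w)>0\qquad\text{for all }z\in Q\cap Z\text{ and all live }h.$$
*This takes two queries and the refutation of at most one instance. That instance has the same margin, height at most $t-a_j+3$, and spread at most $2^n$.*

*Proof.* Write $\eta=\eta_j$ and $r_Q=(x,y)$. We first find $w'\in Z$ such that
$$\Psi_h(r_Q,w')\ge5\eta\lambda\qquad\text{for all live }h.\tag{5}$$
Query $F(x)$ and $G(y)$. If $6\eta\lambda\le\epsilon$, then $w'=(G(y),F(x))$ works.

Otherwise, consider a live $h$ whose duality gap at $r_Q$ is at most $6\eta\lambda$. We know that $h(G(y),y)<0<h(x,F(x))$. It follows that $h(x,\cdot)\le6\eta\lambda$ on $Y$ and $h(\cdot,y)\ge-6\eta\lambda$ on $X$. Put
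$$A'=(1-\eta)x+\eta A,\qquad B'=(1-\eta)y+\eta B .$$
By convexity and concavity, $h$ satisfies (1) for the instance $(X,Y,A',B',7\eta\lambda,\epsilon)$. This instance has height between $0$ and $t-a_j+3$, and spread $O(\eta^{-D})\le2^n$.

Refute it, passing its queries to the adversary. Afterwards every live $h$ has gap greater than $6\eta\lambda$ at $r_Q$, and Lemma 6 gives (5).

Now let $Q'\in\mathcal Q_j$ contain $w'$, and return $w=r_{Q'}$. Fix $z\in Q\cap Z$. Convexity in the first argument, together with (3) and (4), gives
$$5\eta\lambda\le\Psi_h(r_Q,w')\le(1-\eta)\Psi_h(z,w')+2\eta\lambda .$$
By (4) applied to $Q'$, we have $w=(1-\eta)w'+\eta e'$ for some $e'\in A\times B$. Concavity in the second argument, antisymmetry and (3) now give
$$\Psi_h(z,w)\ge(1-\eta)\Psi_h(z,w')-2\eta\lambda\ge\eta\lambda>0 .\qquad∎$$

**Lemma 13.** *Running Algorithm 1 with the probes of Lemma 12 refutes a round instance.*

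*Proof.* The algorithm returns a rainbow of probed cells. Let $z=\sum_j\theta_jw_j$ be a convex combination of its labels that lies in all of its cells. Note that $z\in Z$. Any $h$ that is still live would satisfy
$$0=\Psi_h(z,z)\ge\sum_j\theta_j\Psi_h(z,w_j)>0 .\qquad∎$$

### 5.4 Choosing the Scales

*Proof of Theorem 7 (query bound).* Let $\sigma=c_D$, so that $c_{D-1}=(D+3)\sigma$. Set
$$R=\lceil n^\sigma\rceil,\qquad a_j=\big\lceil n^{1-(D+1)\sigma}\big\rceil R^j,\qquad\gamma=\frac{16D}R .$$
Then $a_D=O(n^{1-\sigma})$, which is at most $n/(2D)$ for large $n$. For $j\ge1$, Theorem 9 gives
$$M_j\le\prod_{i<j}2^{4Da_i}\le2^{8Da_{j-1}}=2^{\gamma a_j/2}.$$
The bound $M_j\le2^{\gamma a_j/2}$ also holds for $j=0$.

Begin with one query of each type. Every surviving $h$ then has $|h|\le4$ on $X\times Y$. Let $A$ and $B$ be simplices of maximum volume in $X$ and $Y$, and let $\lambda=4$. This is an anchored instance of height at most $n$ and constant spread. Refuting it wins the game.

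We refute instances recursively, applying Lemma 11 and then Lemma 13. An instance of height $t$ leads, through a probe at level $j$, to instances of height at most
$$t+\ell+3-a_j\le t-a_0/2 .$$
Heights are nonnegative, so the recursion has depth at most $2n/a_0+1$. The margin shrinks by a factor of at most $2^\ell$ per level, so it stays above $2^{-2n}$. Hence Lemmas 11 and 12 apply throughout.

We claim that every instance to which this recursion is applied costs at most $2^{\gamma(t+a_D)}$, where $t$ is its height. We argue by induction from the bottom of the recursion. A probe at level $j$ costs at most
$$3\cdot2^{\gamma(t+\ell+3-a_j+a_D)} .$$
The exponent is nonnegative, so this also covers probes that use only two queries. The total cost is therefore at most
$$2^L\sum_{j=0}^D2^{\gamma a_j/2}\cdot3\cdot2^{\gamma(t+\ell+3-a_j+a_D)}\ \le\ \Big[3(D+1)\,2^{L+\gamma(\ell+3)-\gamma a_0/2}\Big]\,2^{\gamma(t+a_D)} .$$
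We have $\gamma a_0=\Theta(n^{1-(D+2)\sigma})$, whereas $L=O(n^{1-(D+3)\sigma}\log n)$. So the bracket is at most one for large $n$, which proves the claim.

The game is thus won with at most $2+2^{\gamma(n+a_D)}=2^{O(n^{1-\sigma})}$ queries. ∎

## Appendix A: Running Time

Say that a game has *size* $s\ge n$ if its polytopes have at most $s$ facets and all its coefficients and answers are rationals of at most $s$ bits. Let $e_D=\sum_{i=2}^D(i+2)c_i$, which is less than $1/10$.

We show by induction on $D$ that the strategy runs in time $2^{O(n^{1-c_D})}\mathrm{poly}(s)$ and that its queries have at most $s\,2^{O(n^{e_D})}$ bits. This is immediate when $p=0$ or $q=0$.

**Witnesses.** By convexity, it suffices to impose (1) for $x$ a vertex of $A$ and for $y$ a vertex of $B$. Lemma 5 then turns the existence of a live function into a linear program. Its size is polynomial in the instance and its transcript, because vertices can be enumerated in fixed dimension. We leave an instance as soon as this program becomes infeasible.

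Lemma 6 is used with $g_h(w)$ equal to $h(x,w)$, to $-h(w,y^*)$, or to $\Psi_h(r_Q,w)$. In each case the function $w\mapsto\inf_{h\text{ live}}g_h(w)$ is concave and 2-Lipschitz. Its value at a rational point is the value of a linear program: add one or two triples to Lemma 5 and treat their bounds as variables.

We can therefore maximize this function to accuracy $2^{-O(n)}$ in polynomial time by the ellipsoid method (Grötschel, Lovász and Schrijver, 1988, Chapter 4). We round the result to a convex combination of at most $D+1$ vertices of the relevant polytope, with dyadic weights of $O(n)$ bits. Lemmas 10 and 12 leave slack at least $\epsilon/6$, which absorbs both errors. A witness in an instance of size $s'$ thus has $O(s')$ bits, however long the transcript is.

**Bit lengths.** Take each $z_Q$ to be a vertex of $Q\cap Z$. For an instance of size $s'$, the cut instance, the instance of Lemma 12 and the game on $H$ all have size $O(s')$.

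A growth instance also contains one query of the game on $H$. By induction its size is at most $s'\,2^{O(n^{e_{D-1}})}$. The same bound applies to the point $y^*$. Passing a query through a cut combines it with $y^*$, which multiplies the larger of their two lengths by a constant.

The number of nested splittings and probes is $O((n/a_0)\log n)=O(n^{(D+2)c_D})$. So all lengths are at most $s\,2^{O(n^{e_D})}$.

**Total time.** Apart from its probes, Algorithm 1 solves $2^{O(a_D)}$ linear programs of constant dimension. The games on hyperplanes are covered by the induction hypothesis. All other work in an instance is polynomial in its size and the length of its transcript.

Each instance was counted as costing at least one query. The bound of Section 5.4 therefore also bounds the number of instances, up to a factor of the nesting depth. Since $a_D=O(n^{1-c_D})$ and $e_D<1-c_D$, the total time is $2^{O(n^{1-c_D})}\mathrm{poly}(s)$. This completes the proof of Theorem 7. ∎

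## Appendix B: Omitted Proofs

### B.1 Proof of Theorem 2

We use induction on $m$. For $m=1$, one oracle call suffices.

For $m\ge2$, write $u_1=\langle v_{a_1},g(a_2,\dots,a_m)\rangle$, where $\|g\|\le M:=d^{m-1}$. For $x\in[-1,1]^d$, replacing $v_{a_1}$ by $x$ gives a multilinear game among the other players, with coefficients bounded by $d$. By induction, after rescaling, we can compute a $\delta$-correlated equilibrium $\nu_x$ of this game.

Let $a(y)$ be the first player's best response to $y$. Apply Theorem 4 with error $\delta$ to
$$F(x)=\tfrac1M\,\mathbb E_{\nu_x}[g],\qquad G(y)=v_{a(y)} .$$
Draw $(k,l)\sim\pi$. Recommend $a(y_l)$ to the first player and an independent sample from $\nu_{x_k}$ to the others.

The first player gains $O(\delta)$ from any swap function, exactly as in the proof of Theorem 1.

Fix a swap function for another player. Conditional on $(k,l)$, its expected gain is $\Gamma_k(G(y_l))$, where $\Gamma_k$ is a linear function with bounded coefficients. By the choice of $\nu_{x_k}$ we have $\Gamma_k(x_k)\le\delta$. So the total gain is at most
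$$\delta+\sum_k\Gamma_k\Big(\sum_l\pi_{kl}\big(G(y_l)-x_k\big)\Big)=O(\delta).$$

Take $\delta$ to be a small constant multiple of $\epsilon$. Each of the $m-1$ levels multiplies the number of calls and the support size by $\exp(O(\log^{1-c_{2d}}(1/\epsilon)))$. By Appendix A, the bit lengths obey the same bound. ∎

### B.2 Proof of Proposition 3

Let $k=d-1\ge3$. Hirsch, Papadimitriou and Vavasis (1989) show that there is a constant $C$ with the following property. Any deterministic algorithm that finds $z$ with $\|f(z)-z\|\le\delta$ for every $C$-Lipschitz map $f:[0,1]^k\to[0,1]^k$ needs $\Omega_k(\delta^{-(k-2)})$ evaluations of $f$.

Given $f$, consider the standard imitation game (McLennan and Tourky, 2006) with actions $a,b\in[0,1]^k$ and payoffs
$$u_1=2\langle a,b\rangle-\|a\|_2^2,\qquad u_2=2\langle f(a),b\rangle-\|b\|_2^2 .$$
Up to a constant scaling, this is a $d$-dimensional structured game with embeddings
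$$v_a=(2a,-\|a\|_2^2),\quad w_b=(b,1),\quad v'_a=(f(a),1),\quad w'_b=(2b,-\|b\|_2^2).$$
Each oracle call can be answered with at most one evaluation of $f$.

Take an $\epsilon$-Nash equilibrium and let $z=\mathbb E[b]$. Deviating to $z$ and to $\mathbb E[f(a)]$, respectively, shows that
$$\mathbb E\|a-z\|_2^2=O(\epsilon),\qquad\mathbb E\big\|b-\mathbb E[f(a)]\big\|_2^2=O(\epsilon).$$
Therefore
$$\|z-f(z)\|\le\|z-\mathbb E[f(a)]\|+C\,\mathbb E\|a-z\|=O(\sqrt\epsilon).$$
Taking $\delta=O(\sqrt\epsilon)$ gives the lower bound $\Omega(\epsilon^{-(d-3)/2})$. ∎
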